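# Proper Objectives without Spurious Maxima in Well-Specified Log-Linear Models Need Exactly $K$ Generations for $K$ Outcomes, and about $K^{1/3}$ under a Small Polynomial Probability Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model can be post-trained toward the outcome frequencies of its data with one record and $G$ independent generations per input. SibPO does this with a reward whose expected objective has the data as its only global maximizer at every $G$. We ask how many generations remove the other local maximizers in well-specified log-linear models over $K\ge3$ outcomes, where the log-likelihood has none. We allow every reward that sees only outcomes and whose expected update is the gradient of a strictly proper objective. SibPO has a spurious maximum on three outcomes at every $G$, and the exact threshold over all such rewards is $G=K$. It is attained by the *birthday reward*, which pays the group if the recorded outcome appears before any outcome repeats. If all model and data probabilities are at least $\delta$, with $\delta\le K^{-80}$, the threshold is $\Theta(\min\{K,K^{1/3}\log^{2/3}(1/\delta)\})$. For rewards of normalized size at most $1/\delta$, it is $\Theta(\min\{K,\sqrt{K\log(1/\delta)}\})$, attained by a truncated birthday reward.

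## 1 Introduction

When an input leaves several outcomes open, a world model should generate each with its true frequency. The log-likelihood of the recorded outcome has this target, but the probability that a video model assigns to an outcome can only be sampled. Li, Jia and Chen [1] estimate a truncated inverse probability from the other generations of the same input, its siblings, and cancel the truncation bias with a second term. Their method, SibPO, is strictly proper at every group size, so the data are its global maximizer whenever the model can represent them.

The log-likelihood has a second useful property. If the outcome logits are linear in the parameters, it is concave, so gradient ascent cannot settle at a wrong local maximum. SibPO loses this property. At its default group size of eight, there is a one-parameter model over three outcomes that contains the data and has a strict local maximum at total variation distance above $0.99$ from them (Section 3.2).

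We ask whether a better reward can keep both properties, and how many generations it needs. Two requirements conflict. When the model misses the recorded outcome, its score must not depend on how it spreads its mass over the wrong outcomes, because any such dependence creates a barrier in some model. Yet strict properness forces this dependence when the group is small. Our contributions, for $K\ge3$ outcomes and well-specified log-linear models, are as follows.

- We show that every proper reward with $G<K$ has a one-parameter model and a starting point from which training stays at total variation distance arbitrarily close to one.
- We construct the birthday reward, which has no spurious maximum at $G=K$ and draws at most $2+\sqrt{\pi K/2}$ generations on average. Up to scale and offset, its objective is the only label-symmetric one without spurious maxima at this group size.
- Under a probability floor $\delta\le K^{-80}$, we determine the necessary group size up to absolute constants, both for arbitrary rewards and for rewards of size at most $1/\delta$.

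The results are theoretical, and we report no experiments.

## 2 Related Work

Earlier work describes which objectives a finite group can estimate, when a proper loss is convex, and how well low-degree polynomials detect repeated values. We know of no published bound on the group size needed to exclude spurious maxima.

**Finite groups give polynomial objectives, and existing guarantees concern their maximizers or their bias.** Frongillo, Kimpara and Waggoner [2] show that $G$ model samples implement exactly the proper divergences of degree at most $G$ in the model. Our Lemma 1 is the policy-gradient form of this fact. MaxRL [3] truncates the log-likelihood, and Fan [4] and Li et al. [1] show that the truncation suppresses rare outcomes and give proper alternatives. Mohri, Schneider and Zhong [5] prove a lower bound of order $G^{-2}$ on the worst-case gradient bias of a logarithmic reward. Properness alone needs only two samples for any $K$, whereas our bounds grow with $K$.

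**A proper loss need not be easy to optimize through a softmax.** A mismatch between loss and link can create many local minima [6]. Reid, Williamson and Sun [7] characterize convex composite losses, and Mei et al. [8] show that representability does not settle whether log-linear policy gradients converge for fixed rewards. These works impose no sampling budget on the objective.

**The polynomial method gives cube-root laws for collisions.** Treating an acceptance probability as a polynomial in an inverse support size is an idea from quantum query complexity [9, 10], and cubically spaced interpolation nodes appear in [11]. Sherstov and Thaler [12] obtain our pair of exponents, $1/3$ and $2/3$, for permutation testing. Our lower bound borrows this viewpoint and is proved directly. Our cube-root upper bound uses Sherstov's polynomials for element distinctness [13]. The integral formula for the birthday reward is the classical Poisson embedding of an urn process [14].

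## 3 Problem and Analysis

### 3.1 Problem Definition

A readout maps each generation to one of $K\ge3$ cells. Write $\Delta$ for the simplex of distributions on the cells and $\mathbf 1_a$ for the point mass at $a$. For one input, called a history, the record has outcome $y\sim q$. The model independently draws trajectories $\tau_1,\dots,\tau_G$ with outcomes $a_1,\dots,a_G\sim p$.

A *reward of group size $G$* consists of real functions $r_g(a_1,\dots,a_G,y)$, chosen without knowledge of the model. Baselines and group normalizations are absorbed into $r_g$. The update $\frac1G\sum_g r_g\nabla\log\pi_\theta(\tau_g)$ has expectation

$$
\sum_a R_a(p,q)\nabla p_a,\qquad R_a(p,q)=\frac1G\sum_g\mathbb E[r_g\mid a_g=a].\tag{1}
$$

Let $D$ denote differentiation in $p$. The reward is *proper* if there is an objective $F$ with $DF(p,q)[v]=\sum_aR_a(p,q)v_a$ whenever $\sum_av_a=0$, such that $p=q$ is the unique maximizer of $F(\cdot,q)$ for every $q\in\Delta$.

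Since $R_a$ is linear in $q$, we may take $F(p,q)=\sum_yq_yS(p,y)$ with the *score* $S(p,y)=F(p,\mathbf 1_y)$. The *gap* of the reward is the average of $S(\mathbf 1_a,a)-S(\mathbf 1_b,a)$ over $a\ne b$. Its *size* is $\max|r_g|$ divided by the gap.

A *well-specified log-linear model* has finitely many histories $h$, each of positive probability, and a convex parameter set $\Theta\subseteq\mathbb R^m$, with

$$
P_{\theta,h}(a)\propto P^{\rm ref}_h(a)\exp\langle\theta,\psi_h(a)\rangle,\qquad Q_h=P_{\theta^\star,h}\ \text{ for some }\theta^\star\in\Theta .
$$

Here $P^{\rm ref}_h$ has full support. Training ascends $J(\theta)=\mathbb E_hF(P_{\theta,h},Q_h)$. A local maximizer of $J$ on $\Theta$ is *spurious* if $P_{\theta,h}\ne Q_h$ for some $h$.

The model has *floor* $\delta$ if all its probabilities on $\Theta$, including those of the data, are at least $\delta$. A proper reward is *$\delta$-benign* if no such model with floor $\delta$ has a spurious maximum. It is *benign* if this holds for every $\delta>0$.

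### 3.2 Analysis

**SibPO has a spurious maximum at every group size.** With its default truncation order $G-2$, the objective in Proposition 1 of [1] is, up to a constant,

$$
F(p,q)=\sum_aq_aW(p_a)+\frac{\nu(p)}G,\qquad \nu(p)=\sum_a\big(1-(1-p_a)^G\big).\tag{2}
$$

Here $W(0)=0$ and $W'(x)=\sum_{j=0}^{G-2}(1-x)^j$, so $0\le W(x)\le(G-1)x$. The quantity $\nu(p)$ is the expected number of distinct outcomes in the group.

Let $G\ge2$ and $\alpha=1/(5G^2)$. Take one history with

$$
P_\theta\propto(\alpha^{1-\theta},\,1,\,\alpha^{1+\theta}),\qquad\theta\in\mathbb R,\quad\theta^\star=2,
$$

so that $q\propto(1,\alpha,\alpha^4)$. We compare three values of $J$.

- At $\theta=-1$, no cell has probability above $1/2$. Hence $\nu\ge3/2$ and $J(-1)\ge3/(2G)$.
- At $\theta=0$, we have $\nu\le1+2G\alpha$, and the first sum in (2) is at most $2(G-1)\alpha$. Hence $J(0)\le1/G+2G\alpha=7/(5G)$.
- As $\theta\to-\infty$, $J$ tends to $1/G+q_3W(1)\le7/(5G)$.

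Thus $J$ has a local maximizer in $(-\infty,0)$, which is strict because $J$ is analytic and not constant. There the first cell has probability at most $\alpha$, while $q_1\ge1-2\alpha$. The total variation distance is at least $1-3\alpha$, which exceeds $0.99$ for $G=8$.

**The barrier comes from paying for diversity among wrong outcomes.** On its way to the data, this model must pass from two wrong cells through a single wrong cell, and it loses part of $\nu(p)/G$ in doing so. Lemma 3 shows that any variation of $S(p,a)$ on the face $p_a=0$ creates such a barrier. Our lower bounds show that small groups cannot avoid this variation.

## 4 Method

**Overview.** We construct a proper score that is zero whenever the model misses the record. We then shorten it in two ways for models with a floor. In each case all generations receive the reward $r_g=G\,s(a_1,\dots,a_G,y)$ for a common payoff $s$, so the expected update is $\nabla\mathbb E s$.

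### 4.1 Birthday Reward

Read $K$ generations in order and set

$$
s=\mathbb 1[\,y\text{ appears before any outcome appears for the second time}\,].\tag{3}
$$

If nothing repeats, all $K$ cells have appeared and $s=1$. Concentrating on a likely outcome helps the model to match the record early, but it also causes an early repeat. Proposition 1 shows that these effects balance exactly at $p=q$.

Let $u_k(p)$ be the probability that $k$ draws are distinct. Then $u_k=k!\,e_k(p)$, where $e_k$ is the elementary symmetric polynomial, and Maclaurin's inequality gives

$$
u_k(p)\le\prod_{i<k}(1-i/K)\le\exp\big(-k(k-1)/(2K)\big).\tag{4}
$$

Generations after the first repeat do not affect $s$ and contribute zero to the expected update, so they need not be drawn. The expected number drawn is then $\sum_{k=0}^{K-1}u_k\le2+\sqrt{\pi K/2}$.

### 4.2 Truncated and Compressed Rewards

For $2\le n\le K$, the *truncated birthday reward* uses $n$ generations and the payoff

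$$
s_n=\mathbb 1[\,y\text{ appears among }a_1,\dots,a_{n-1}\text{ before any repeat}\,]+\tfrac1n\mathbb 1[\,a_1,\dots,a_n\text{ are distinct}\,].\tag{5}
$$

For $n=K$ it has the same mean as (3). Appendix A.2 shows that its mean at $q=p$ is

$$
\Phi_n(p)=1-\sum_{k=2}^n\frac{u_k(p)}{k(k-1)}.\tag{6}
$$

The *compressed reward* replaces each $u_k$ in (6) by an approximating polynomial of lower degree and converts the result into a payoff by Lemma 1. With the accuracy chosen in Appendix A.5, both shortened rewards are exactly proper on the whole simplex.

## 5 Theory

As in [1], we study the update without a KL penalty or clipping, and we assume the score-function identity behind (1). Throughout, $K\ge3$ and all models are well-specified and log-linear. Proofs are in Appendix A.

**Proposition 1 (The threshold is the number of cells).**

1. *Let $G\le K-1$. No proper reward is benign. For every proper reward and every $\eta>0$, there are a model with one history and one parameter and a starting point from which gradient flow stays at total variation distance at least $1-\eta$ from the data forever.*
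2. *The birthday reward has $G=K$ and is proper and benign. In every model, $\langle\nabla J(\theta),\theta^\star-\theta\rangle>0$ unless $P_{\theta,h}=Q_h$ for all $h$.*
3. *If a benign reward with $G=K$ has a score invariant under relabeling the cells, then its objective is a positive multiple of the birthday objective plus a term that does not depend on $p$.*

The readout of continuous quantities in [1] has nine cells, and its groups have eight generations. No proper reward is benign in that setting, and one more generation suffices.

**Corollary 1 (Sampled training converges).** *Let $\Theta=\mathbb R^m$, let $\theta^\star$ be the only parameter that fits the data, and let $\nabla\log\pi_\theta(\tau)$ have uniformly bounded second moments. Train with the birthday reward on an independently drawn history and record at each step, with step sizes $\eta_t>0$ satisfying $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then $\theta_t\to\theta^\star$ almost surely from every starting point.*

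The models in Part 1 may contain very small probabilities. The next result gives the saving from excluding them.

**Proposition 2 (A floor lowers the threshold to a cube root).** *Let $0<\delta\le K^{-80}$ and $L=\log(1/\delta)$. All constants below are absolute.*

1. *The smallest group size of a $\delta$-benign reward is $\Theta(\min\{K,\;K^{1/3}L^{2/3}\})$.*
2. *If $K+1\le B\le1/\delta$, the smallest group size of a $\delta$-benign reward of size at most $B$ is $\Theta(\min\{K,\sqrt{KL}\})$. The truncated birthday reward attains it.*
3. *For every $B\ge1$, a $\delta$-benign reward of size at most $B$ satisfies*
$$
G\ge c_0\min\Big\{K,\ \max\Big(K^{1/3}L^{2/3},\ L\sqrt{K/\log(B/\delta)}\Big)\Big\}\tag{7}
$$
*for a constant $c_0>0$. If a proper reward of size at most $B$ violates (7), some one-parameter model with floor $\delta$ has a starting point from which gradient flow stays at total variation distance at least $1-3\delta^{1/4}$.*

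*The upper bounds in Parts 1 and 2 hold for all $0<\delta\le1/K$.*

Part 3 explains the difference between the two rates. When $L=o(K)$, a group size of order $K^{1/3}L^{2/3}$ requires rewards of size $\exp(\Omega(G))$. The cube root is the limit over all proper rewards, and the square root is the limit for rewards of moderate size.

## 6 Conclusion

Two generations suffice to make the data the global maximizer, but excluding spurious maxima in all well-specified log-linear models takes exactly $K$. The birthday reward reaches this threshold. Under a floor $\delta\le K^{-80}$, its truncated and compressed forms reach the two smaller thresholds up to constants.

## A Proofs

We repeatedly use Markov's inequality for polynomials: if $f$ has degree at most $d$, then $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$.

### A.1 Polynomial Form of a Proper Reward

The following lemma combines the ideas of [2] and [15].

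**Lemma 1.** *For a proper reward of group size $G$, both $S(\cdot,y)$ and $\Phi(p)=\sum_yp_yS(p,y)$ are polynomials of degree at most $G$ on $\Delta$, and*

$$
S(p,y)=\Phi(p)+D\Phi(p)[\mathbf 1_y-p].\tag{8}
$$

*If $|r_g|\le B$, then $S(p,y)-S(\mathbf 1_y,y)=\mathbb E\,s(a_1,\dots,a_G,y)$ for a payoff with $|s|\le2B$. Conversely, every strictly convex polynomial $\Phi$ of degree at most $G$ arises from a proper reward of group size $G$.*

*Proof.* Integrating along $\gamma_t=(1-t)\mathbf 1_y+tp$ gives

$$
S(p,y)-S(\mathbf 1_y,y)=\int_0^1\Big(\sum_ap_aR_a(\gamma_t,\mathbf 1_y)-R_y(\gamma_t,\mathbf 1_y)\Big)dt .
$$

Each $R_a$ is a mean reward over $G-1$ draws from $\gamma_t$. Such a draw is obtained from a draw from $p$ by replacing it with $y$ with probability $1-t$. The sum over $a$ uses one more draw. Averaging over $t$ and the replacements gives $s$, and hence $\deg S\le G$.

At interior points, properness gives $\sum_yp_yDS(p,y)=0$. Hence $D\Phi(p)[v]=\sum_yv_yS(p,y)$, which yields (8). The identity extends to the boundary by continuity. Split $\Phi$ into homogeneous parts in affine coordinates centered at $\mathbf 1_y$. Formula (8) multiplies the part of degree $j$ by $1-j$, so $\deg\Phi\le G$.

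Conversely, define $S$ by (8). Then $F(p,q)=\Phi(p)+D\Phi(p)[q-p]\le\Phi(q)$, with equality only at $p=q$. Every monomial of degree at most $G$ is the probability of an event in $G$ draws. Thus $S=\mathbb Es$ for some payoff, and we take $r_g=Gs$. ∎

### A.2 The Birthday Score

For a polynomial $\Phi$ and the score (8), put

$$
C_{ab}(p)=-D^2\Phi(p)[\mathbf 1_a-p,\mathbf 1_b-p]=-DS(p,a)[\mathbf 1_b-p].
$$

The symmetric matrix $(p_ap_bC_{ab})$ has zero row sums, and every vector $v$ with sum zero equals $\sum_av_a(\mathbf 1_a-p)$. For interior $p$ and two such vectors, it follows that

$$
D^2\Phi(p)[v,v']=\sum_{a<b}p_ap_bC_{ab}\Big(\frac{v_a}{p_a}-\frac{v_b}{p_b}\Big)\Big(\frac{v'_a}{p_a}-\frac{v'_b}{p_b}\Big).\tag{9}
$$

**Lemma 2.** *Suppose a proper reward has $C_{ab}(p)>0$ for all $a\ne b$ whenever $\min_ap_a\ge\delta$. Then $\langle\nabla J(\theta),\theta^\star-\theta\rangle>0$ at every $\theta$ whose probabilities are at least $\delta$ and differ from the data. In particular, the reward is $\delta$-benign.*

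*Proof.* Fix a history and let $v'$ be the derivative of $p=P_{\theta,h}$ in the direction $\theta^\star-\theta$. By log-linearity, $v'_a/p_a$ equals $\log(q_a/p_a)$ plus a constant. By (8) and (9),

$$
DF(p,q)[v']=D^2\Phi(p)[q-p,v']=\sum_{a<b}p_ap_bC_{ab}\Big(\frac{q_a}{p_a}-\frac{q_b}{p_b}\Big)\Big(\log\frac{q_a}{p_a}-\log\frac{q_b}{p_b}\Big).
$$

Every term is nonnegative, and all vanish only if $p=q$. Average over histories. The direction is feasible because $\Theta$ is convex. ∎

We now apply (8) to $\Phi_n=1-\sum_{k=2}^n(k-2)!\,e_k$. Write $p_{-a}$ for $p$ without coordinate $a$. Euler's identity and $\partial_ae_k=e_{k-1}(p_{-a})$ give

$$
\begin{aligned}
S_n(p,a)&=\sum_{k=1}^n(k-1)!\,e_k(p)-\sum_{k=1}^{n-1}(k-1)!\,e_k(p_{-a})\\
&=\sum_{k=1}^{n-1}(k-1)!\,p_ae_{k-1}(p_{-a})+\frac{u_n(p)}n .
\end{aligned}
$$

Term $k$ in the last sum is the probability that the first $k$ draws are distinct and the $k$th is $a$. Hence $S_n$ is the mean of (5).

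For $n=K$, the final term equals $(K-1)!\,p_ae_{K-1}(p_{-a})$, so $S_K$ is also the mean of (3). Using $j!=\int_0^\infty t^je^{-t}dt$, we get

$$
S_K(p,a)=\int_0^\infty p_ae^{-tp_a}\prod_{i\ne a}(1+tp_i)e^{-tp_i}\,dt .
$$

The right side is unchanged when $p$ is multiplied by a positive scalar. Its derivative along $\mathbf 1_b-p$ is therefore its partial derivative in $p_b$. For $b\ne a$ this gives

$$
C_{ab}(p)=p_ap_b\int_0^\infty t^2e^{-t}\prod_{i\ne a,b}(1+tp_i)\,dt\ \ge\ 2p_ap_b.\tag{10}
$$

Now (9) and Lagrange's identity give

$$
D^2\Phi_K(p)[v,v]\ge2\sum_{a<b}(v_ap_b-v_bp_a)^2=2\big(\|v\|^2\|p\|^2-\langle v,p\rangle^2\big)\ge\frac2K\|v\|^2.\tag{11}
$$

The last step uses $\langle v,p\rangle^2\le\|v\|^2(\|p\|^2-1/K)$, which holds because $v$ sums to zero. By continuity, (11) holds on all of $\Delta$.

### A.3 Variation on a Face Creates a Barrier

Let a proper reward have $G\le K$. We *normalize* it by scaling the gap to one and shifting the score so that $S(\mathbf 1_y,y)=0$. This changes no local maximizer.

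Properness then gives $S\le0$. The values $S(\mathbf 1_b,a)$ with $a\ne b$ average $-1$, so each is at least $-K^2$. Hence $0\ge\Phi(p)\ge\sum_yp_yS(\mathbf 1_1,y)\ge-K^2$. Markov's inequality on segments, applied first to (8) and then to $S$, gives

$$
-3K^4\le S\le0,\qquad|S(p',y)-S(p,y)|\le6K^6\eta\quad\text{if }p'\ge(1-\eta)p\text{ coordinatewise}.\tag{12}
$$

For the second bound, with $0<\eta\le1$, write $p'=(1-\eta)p+\eta p''$ with $p''\in\Delta$.

**Lemma 3.** *Let $0<\rho\le1/K$. Suppose a normalized proper reward with $G\le K$ has $S(p,a)-S(\tilde p,a)>14K^7\rho$ for some $p,\tilde p$ with $p_a=\tilde p_a=0$. Then a model with one history, $\Theta=[0,2]$ and floor $\rho^4/2$ has a spurious maximum. Gradient flow from $\theta=0$, with or without the constraint to $\Theta$, stays at total variation distance at least $1-2\rho$ from the data.*

*Proof.* For $i\ne a$, let $w_i=(1-(K-1)\rho)p_i+\rho$, and define $\tilde w_i$ from $\tilde p$ in the same way. Both vectors sum to one and have entries in $[\rho,1]$. Let $P_\theta\propto x_\theta$ and $\theta^\star=2$, where

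$$
x_\theta(a)=\rho^{4-3\theta},\qquad x_\theta(i)=w_i^{1-\theta}\tilde w_i^{\theta}\quad(i\ne a).
$$

We have $x_2(a)=\rho^{-2}$ and $\rho^2\le x_2(i)\le\tilde w_i/\rho$. Hence $q_a\ge1-\rho$, and all entries of $P_2$ are at least $\rho^4/2$. The same lower bound holds for $P_0$. Each $\log P_\theta(i)$ is concave in $\theta$, so the floor holds on $[0,2]$.

Next, $P_0\ge(1-K\rho)p$ and $P_1\ge(1-K\rho)\tilde p$. Also $|J(\theta)-S(P_\theta,a)|\le3K^4\rho$, since $q_a\ge1-\rho$. By (12),

$$
J(0)-J(1)\ge S(p,a)-S(\tilde p,a)-2(6K^7+3K^4)\rho>0 .
$$

A maximizer of $J$ on $[0,1]$ therefore lies below $1$ and is a local maximizer on $[0,2]$. Gradient flow from $0$ never decreases $J$, so it never reaches $1$.

Cell $a$ has the largest logit slope, so $P_\theta(a)$ increases with $\theta$. Thus $P_\theta(a)\le P_1(a)\le\rho$ for all $\theta\le1$, which gives the distance bound. ∎

### A.4 Proof of Proposition 1 and Corollary 1

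**Symmetric scores on a face.** Let $\Phi$ be symmetric of degree at most $G\le K$. On $\Delta$ it can be written as $\sum_{j=0}^Gf_j$, where $f_j$ is a polynomial in the power sums $m_i=\sum_ap_a^i$, $2\le i\le G$, of weighted degree $j$ when $m_i$ has weight $i$. In particular $f_1=0$. Each $\partial_am_i$ vanishes at $p_a=0$, so (8) and Euler's identity give

$$
S(p,a)=\sum_j(1-j)f_j\qquad\text{when }p_a=0.\tag{13}
$$

This face has $K-1$ cells. On it, $m_2,\dots,m_{K-1}$ are algebraically independent, because the Jacobian of $(m_1,\dots,m_{K-1})$ is a nonzero multiple of a Vandermonde determinant. We obtain the following fact.

($*$) *If $\Phi$ is a polynomial in $m_2,\dots,m_{K-1}$ and (13) is constant on the face, then $f_j=0$ for all $j\ge2$, so $\Phi$ is constant.*

**Part 1.** Suppose each $S(\cdot,a)$ is constant on its face $p_a=0$. Average the score over all relabelings of the cells. The average is strictly proper, symmetric and constant on these faces. Since $G\le K-1$, ($*$) makes its $\Phi$ constant. By (8) the averaged score is then constant, which contradicts strict properness. So some $S(\cdot,a)$ varies on its face, and Lemma 3 applies for all sufficiently small $\rho$.

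**Part 2.** By (11), $\Phi_K$ is strictly convex, so the birthday reward is proper. By (10), Lemma 2 applies for every $\delta>0$.

**Part 3.** By Lemma 3, a benign score is constant on each face $p_a=0$. So is $S_K$, which vanishes there. In weighted degree at most $K$, the only monomial containing $m_K$ is $m_K$ itself. By Newton's identities its coefficient in $\Phi_K$ is nonzero. Hence, for some $\lambda$, the polynomial $\Phi-\lambda\Phi_K$ involves only $m_2,\dots,m_{K-1}$, and ($*$) makes it constant. Properness forces $\lambda>0$. ∎

**Corollary 1.** Put $V_t=\|\theta_t-\theta^\star\|^2$ and $A(\theta)=\langle\nabla J(\theta),\theta^\star-\theta\rangle$. The update is unbiased with bounded second moment, so

$$
\mathbb E[V_{t+1}\mid\text{past}]\le V_t-2\eta_tA(\theta_t)+O(\eta_t^2).
$$

The Robbins–Siegmund theorem [16] states that, for nonnegative $V_t$ and $A$ and a summable last term, $V_t$ converges and $\sum_t\eta_tA(\theta_t)<\infty$ almost surely. If the limit were positive, $\theta_t$ would eventually stay in a compact set excluding $\theta^\star$. There $A$ has a positive minimum by Part 2, which contradicts $\sum\eta_t=\infty$. ∎

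### A.5 Upper Bounds in Proposition 2

**Lemma 4.** *Let $0<\delta\le1/K$. If $\Phi$ has degree at most $K$ and $|\Phi-\Phi_K|\le\delta^2/(5K^4)$ on $\Delta$, then every reward with the score (8) is proper and $\delta$-benign.*

*Proof.* Put $E=\Phi-\Phi_K$ and $E_a(p)=DE(p)[\mathbf 1_a-p]$. Then $E_a$ has degree at most $K$, and $|E_a|\le2K^2\max|E|$ by Markov's inequality. For all $a$ and $b$, a second application gives

$$
\big|D^2E[\mathbf 1_a-p,\mathbf 1_b-p]\big|=\big|DE_a[\mathbf 1_b-p]+E_b\big|\le(4K^4+2K^2)\max|E|\le\delta^2 .
$$

Hence $|D^2E[v,v]|\le\delta^2\|v\|_1^2\le\|v\|^2/K$, and $\Phi$ is strictly convex by (11). By (10), $C_{ab}\ge2\delta^2-\delta^2>0$ for $a\ne b$ whenever $\min_ap_a\ge\delta$. Lemma 2 applies. ∎

Set $\varepsilon_0=\delta^2/(10K^4)$, so that $\log(1/\varepsilon_0)\le9L$, and let

$$
n=\min\big\{K,\ \big\lceil\sqrt{2K\log(1/\varepsilon_0)}\big\rceil\big\}.
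$$

By (4) and (6), $|\Phi_n-\Phi_K|\le\varepsilon_0$. The truncated reward is therefore $\delta$-benign. Its gap is one and its values lie in $[0,n+1]$. This proves the upper bound in Part 2.

For Part 1 we use the following published result. The degree bound is due to Sherstov [13], and its independence of the range size to Ambainis [17]; both are stated in [12, Sections 1 and 2.3].

> Let $k\le K$ and $0<\varepsilon\le1/3$. There is a polynomial of degree $O(k^{2/3}\log^{1/3}(1/\varepsilon))$ in the indicators $\mathbb 1[a_i=b]$ that is within $\varepsilon$ of $\mathbb 1[a_1,\dots,a_k\text{ are distinct}]$ on all of $\{1,\dots,K\}^k$.

For $\varepsilon<3^{-k}$ this follows from exact interpolation in degree $k$.

Taking expectations over independent draws from $p$ gives a polynomial in $p$, of no larger degree, that is within $\varepsilon$ of $u_k$. Substitute these polynomials into (6) with $\varepsilon=\varepsilon_0$. The weights $1/(k(k-1))$ sum to at most one, so the result is within $2\varepsilon_0$ of $\Phi_K$. Its degree is $O(n^{2/3}L^{1/3})=O(K^{1/3}L^{2/3})$.

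If this degree is at most $K$, Lemmas 1 and 4 give a $\delta$-benign reward of that group size. Otherwise we use the birthday reward. ∎

### A.6 Extrapolation from Reciprocals of Integers

**Lemma 5.** *Let $d,k_0,N$ be positive integers with $2d+k_0\le N/16$. If a polynomial $\chi$ of degree at most $d$ satisfies $|\chi(1/k)|\le\varepsilon$ for all integers $k_0\le k\le N$, then*

$$
|\chi(0)|\le N^2\varepsilon\exp\Big(18\,d\sqrt{(2d+k_0)/N}\Big).
$$

*Proof.* Put $n=2d$, $\sigma^2=8n^2(n+k_0)/N$ and $i_0=\lfloor8\sigma^2/N\rfloor$. The hypothesis gives $i_0\le n/4$. For $i\in I=\{i_0,\dots,n\}$, let

$$
\xi_i=\frac{N\sigma^2}{\sigma^2+i^2},\qquad k_i=\lfloor\xi_i\rfloor .
$$

*The nodes are admissible.* For $i_0<j\le n$,

$$
\xi_{j-1}-\xi_j\ge\frac{N\sigma^2j}{(\sigma^2+j^2)^2}\ge\min\Big\{\frac{Nj}{4\sigma^2},\frac{N\sigma^2}{4j^3}\Big\}\ge2 .
$$

Also $\xi_n\ge\min\{N/2,\,4(n+k_0)\}\ge k_0$. The rounded nodes are thus at least $d+1$ distinct integers in the given range. Lagrange interpolation gives

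$$
\chi(0)=\sum_{i\in I}\lambda_i\,\chi(1/k_i),\qquad\lambda_i=\prod_{j\in I\setminus\{i\}}\frac{k_i}{k_i-k_j},
$$

where in this display and the next, $k_i$ denotes $\lfloor\xi_i\rfloor$ also for $i=0$.

*Rounding costs a factor of at most $4n$.* The spacing bound gives $|k_i-k_j|\ge|\xi_i-\xi_j|\big(1-\frac1{2|i-j|}\big)$. Moreover $\prod_{j=1}^n(1-\frac1{2j})^{-1}=4^n/\binom{2n}n\le2\sqrt n$. Therefore

$$
|\lambda_i|\le4n\prod_{j\in I\setminus\{i\}}\frac{\xi_i}{|\xi_i-\xi_j|}=4n\prod_{j\in I\setminus\{i\}}\frac{\sigma^2+j^2}{|i^2-j^2|}.
$$

*The remaining product is at most $2e^{\pi\sigma}$.* First take the product over all $j\in\{0,\dots,n\}\setminus\{i\}$. Its numerator is at most

$$
\prod_{j=1}^n(\sigma^2+j^2)\le n!^2\,\frac{\sinh\pi\sigma}{\pi\sigma}\le n!^2e^{\pi\sigma}.
$$

Its denominator is $(n-i)!\,(n+i)!/2$ for $i\ge1$, and $n!^2$ for $i=0$. Since

$$
\frac{n!^2}{(n-i)!\,(n+i)!}=\prod_{j=1}^i\Big(1-\frac i{n+j}\Big)\le e^{-i^2/(2n)},
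$$

the full product is at most $2e^{\pi\sigma-i^2/(2n)}$. Removing the indices $j<i_0$ multiplies it by

$$
\prod_{j<i_0}\frac{i^2-j^2}{\sigma^2+j^2}\le e^{i_0i^2/\sigma^2}\le e^{8i^2/N}\le e^{i^2/(2n)} .
$$

Hence $\sum_i|\lambda_i|\le8n(n+1)e^{\pi\sigma}\le N^2e^{\pi\sigma}$. Finally, $\pi\sigma\le18d\sqrt{(2d+k_0)/N}$, with $k_0$ as in the statement. ∎

### A.7 Lower Bounds in Proposition 2

It suffices to prove Part 3. Part 1 follows from the first term of the maximum in (7). Part 2 follows from the second, because $\log(B/\delta)\le2L$ when $B\le1/\delta$.

Let $N=K-2\ge K/3$. We may assume $G\le N$. Normalize the reward, so that $|r_g|\le B$, and put

$$
\rho=(2\delta)^{1/4},\qquad\varepsilon=14K^7\rho\le17K^7\delta^{1/4}.
$$

If some $S(\cdot,a)$ varies by more than $\varepsilon$ on its face, Lemma 3 gives a model with floor $\delta$, a spurious maximum and the stated failure of gradient flow. We assume that no such variation exists and derive (7).

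Average the score and the payoff of Lemma 1 over all relabelings. This preserves the degree, the normalization, the bound on variation and the bound $|s|\le2B$. Now $S(\mathbf 1_b,a)=-1$ for every $b\ne a$, so

$$
|1+S(p,a)|\le\varepsilon\qquad\text{when }p_a=0.\tag{14}
$$

**A polynomial that is small at every $1/k$.** For $t\in[0,1]$ and $1\le k\le N$, let $p^{t,k}$ put mass $t$ on one cell and $(1-t)/k$ on each of $k$ further cells, all different from $a$. Its power sums are $m_i=t^i+(1-t)^iz^{i-1}$ at $z=1/k$.

Substitute these expressions into (13) and add one. This defines a polynomial $\chi_t(z)$ of degree at most $G-1$ in $z$. By (14),

$$
|\chi_t(1/k)|\le\varepsilon\qquad(1\le k\le N).
$$

**The gap forces it to be large at zero.** At $z=0$ we have $m_i=t^i$. Hence

$$
\zeta(t):=\chi_t(0)=1+\sum_j(1-j)\beta_jt^j,\qquad\beta_j=f_j(1,\dots,1),\quad\beta_1=0.
$$

The normalization gives $\sum_j\beta_j=\Phi(\mathbf 1_b)=0$ and $\sum_j(1-j)\beta_j=S(\mathbf 1_b,a)=-1$. Therefore

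$$
-\int_0^1\frac{\zeta'(t)}t\,dt=\sum_jj\beta_j=1 .
$$

Since $\zeta'(0)=0$, we have $|\zeta'(t)/t|\le\max|\zeta''|\le4K^4\max|\zeta|$. We can thus fix $t$ so that $\chi=\chi_t$ satisfies $|\chi(0)|\ge1/(4K^4)$.

Suppose a polynomial of degree at most $d$ takes the value $\chi(0)$ at zero and is bounded by $2\varepsilon$ at $1/k$ for $k_0\le k\le N$. Since $\delta\le K^{-80}$,

$$
\frac{|\chi(0)|}{2\varepsilon N^2}\ge\frac{\delta^{-1/4}}{136K^{13}}\ge\frac{\delta^{-1/4}}{K^{18}}\ge\delta^{-1/40}.
$$

Lemma 5 then implies

$$
2d+k_0>\frac N{16}\qquad\text{or}\qquad18\,d\sqrt{\frac{2d+k_0}N}\ge\frac L{40}.\tag{15}
$$

**Arbitrary rewards.** Apply (15) to $\chi$ itself, with $d=G$ and $k_0=1$. For an absolute constant $c_1>0$, this gives

$$
G\ge K/144\qquad\text{or}\qquad G^3\ge c_1KL^2.\tag{16}
$$

This is the cube-root bound.

**Rewards of size at most $B$.** Put $\Lambda=\log(B/\delta)\ge L$. If $\Lambda>G$, the second alternative in (16) gives $G^2\ge c_1KL^2/\Lambda$, and (7) follows. Assume now that $\Lambda\le G$.

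We first bound $\chi$ at complex points. Draw the outcomes from $p^{t,k}$ one at a time, and suppose $\ell$ of the $k$ equal-mass cells have appeared. With $z=1/k$, the next draw is

- the cell of mass $t$, with weight $t$;
- each of those $\ell$ cells, with weight $(1-t)z$;
- a new equal-mass cell, with weight $(1-t)(1-\ell z)$.

The symmetric payoff depends only on this pattern. Summing payoff times weight over all patterns gives a polynomial in $z$ of degree at most $G-1$. It agrees with $\chi-1$ at the $N\ge G$ points $1/k$, so the two polynomials are equal.

For complex $z$, the absolute weights at step $i$ sum to at most $1+2(i-1)|z|$. Thus

$$
|\chi(z)|\le1+2B\exp(G^2|z|).
$$

In particular $|\chi|\le3e^{2\Lambda}$ on the disc $|z|\le\Lambda/G^2$.

Let $d=\lceil3\Lambda\rceil\le4\Lambda$ and $k_0=\lceil eG^2/\Lambda\rceil$. By Cauchy's estimates, on $|z|\le1/k_0$ the Taylor polynomial of $\chi$ of degree $d$ differs from $\chi$ by at most

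$$
3e^{2\Lambda}\sum_{j>d}e^{-j}\le2e^{-\Lambda}\le2\delta\le\varepsilon .
$$

It has the same value at zero, so (15) applies to it.

Since $1\le\Lambda\le G$, we have $2d+k_0\le12G^2/\Lambda$. The first alternative in (15) gives $G^2\ge N\Lambda/192\ge NL^2/(192\Lambda)$. The second gives $72\,G\sqrt{12\Lambda/N}\ge L/40$. In both cases $G\ge c_2L\sqrt{K/\Lambda}$ for an absolute constant $c_2>0$. Together with (16), this proves (7). ∎

### A.8 Scope of the Results

The lower bounds concern rewards that see only outcome cells and whose expected update is the gradient of a proper objective. Updates that are not gradients, or that use the model's cell probabilities or features, are outside this class and may need fewer generations. The group size is a worst-case cap, and the expected number of generations can be smaller, as Section 4.1 shows.

The lower bounds are worst-case over models and do not say that a given video model meets a barrier. The positive results assume a well-specified log-linear model and give no convergence rate. We have not optimized the exponent $80$, and for floors between $K^{-80}$ and $1/K$ we prove only the upper bounds.
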